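# Neuron Condensation in Neural Network Field Theory: Width, Volume, and Cluster Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide cosine network realizes $\phi^4$ theory when its parameter density is reweighted by the interaction. We ask how fast the width $N$ must grow with the volume $V$ for this to survive the thermodynamic limit. We work in a periodic box with a fixed momentum cutoff or lattice spacing, reweight all parameters, and assume $N/V\to\infty$. Up to subextensive errors, the network is the target theory plus an explicit attraction within each Fourier mode. For a massive target this gives a sharp threshold at a width proportional to $V^2$, with a coefficient that may vanish. Above it, local distributions converge to those of the target. Below it, a Schwinger–Dyson equation fails at order one, at least along a subsequence of volumes. On the lattice we solve the model in terms of the target's effective potential. The coefficient is positive exactly when the target's susceptibility exceeds that of the underlying Gaussian process. At subcritical widths proportional to $V^2$, the zero mode of the lattice network condenses and cluster decomposition fails. A purely quartic deformation needs only $N\gg V$. Wick ordering it makes the coefficient positive, at every coupling on the lattice and at every small coupling with a momentum cutoff.

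## 1 Introduction

A neural network field theory (NN-FT) is specified by an architecture and a density on its parameters. Demirtas, Halverson, Maiti, Schwartz and Stoner [1] showed how to engineer a prescribed action in this language. One takes a network whose infinite-width limit is a free field, and multiplies its parameter density by the Boltzmann factor of the desired interaction. Their main example is $\phi^4$ theory, built on the cosine network of [2].

That construction has infinite width. A computation has finite width $N$ and finite volume $V$, and the physics of interest lies at large $V$. This raises two questions:

- How fast must $N$ grow with $V$ for the network to reproduce $\phi^4$ theory?
- Which theory appears when it grows too slowly?

Counting degrees of freedom suggests $N\gg V$, since every Fourier mode is then served by many neurons. We show that this is right for some deformations and short by a factor of $V$ for others.

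The cause is that the deformation also reweights the hidden weights. Roughly, the zero mode has of order $N/V$ neurons, so doubling their number costs of order $N/V$ in log-probability. It also lowers the action of a uniform field by an amount of order $V$. For $N\lesssim V^2$ this trade can be favorable.

### 1.1 The Network and Its Target

A finite sum of cosines does not decay, so the interaction needs an infrared regulator. We use a periodic box of side $L$ and volume $V=L^d$, with $d\ge1$, and either of two ultraviolet regulators:

- **Momentum cutoff.** The allowed momenta are $k\in(2\pi/L)\mathbb Z^d$ with $|k|\le\Lambda$. This is the periodic version of the cutoff in [1].
- **Lattice.** Space is $(\mathbb Z/L\mathbb Z)^d$ with $L$ even. Integrals are sums, and $\nabla$ is the nearest-neighbor difference.

Let $M\asymp V$ be the number of allowed momenta. Let $H$ be the $M$-dimensional space of real fields with these momenta, with the $L^2$ norm $\|\cdot\|$. The free propagator is $C=(-\nabla^2+m^2)^{-1}$, with $m>0$ and eigenvalues $C_k$. The architecture is

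$$
\phi_\theta(x)=\sqrt{\frac{2M}{NV}}\sum_{i=1}^N a_i\sqrt{C_{b_i}}\,\cos(b_i\cdot x+c_i). \tag{1.1}
$$

Before deformation all parameters are independent: $a_i\sim\mathcal N(0,1)$, $b_i$ is uniform on the allowed momenta, and $c_i$ is uniform on $[-\pi,\pi]$. Following [1], we multiply this density by $e^{-\mathcal U[\phi_\theta]}$, where

$$
\mathcal U[\phi]=\int U(\phi),\qquad U(\phi)=\frac{\lambda}{4!}\phi^4+\frac\mu2\phi^2,\qquad \lambda>0,\ \mu\in\mathbb R .
$$

Let $Z_N$ be the normalization and $P_N$ the resulting law of the field. The target is

$$
d\nu=Z^{-1}e^{-\mathcal U}d\gamma\ \propto\ e^{-S}d\phi,\qquad S[\phi]=\tfrac12\langle\phi,C^{-1}\phi\rangle+\mathcal U[\phi],
$$

where $\gamma$ is the Gaussian measure with covariance $C$. At fixed $L$, the central limit theorem gives $P_N\to\nu$. We instead let $L\to\infty$ with $m,\lambda,\mu,\Lambda$ fixed, and assume that the number of neurons per momentum diverges:

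$$
\rho:=N/M\to\infty .
$$

The letters $K$ and $\kappa$ denote large and small positive constants independent of $L$. *Exponentially small* means at most $e^{-\kappa V}$ for large $L$.

**Thermodynamics.** Write $\bar\phi=V^{-1}\int\phi$ and $w_L(h)=V^{-1}\log\mathbb E_\nu e^{hV\bar\phi}$. Let $\nu_h\propto e^{hV\bar\phi}\nu$ be the target in an external field $h$. On the lattice $w=\lim w_L$ exists, and the effective potential and susceptibility are

$$
\Gamma(A)=\sup_h\,[hA-w(h)],\qquad \chi=\lim_{h\downarrow0}w'(h)/h\in(0,\infty].
$$

Appendix A collects the standard facts about them. We call the target *massive* if $\chi<\infty$ (lattice) or $m^2+\mu>0$ (momentum cutoff).

**Observables.** Put $\|\phi\|_*=(V^{-1}\int\phi^4)^{1/4}$ and $H_R=\{\|\phi\|_*\le R\}$. An observable is *macroscopic* if it is Lipschitz for $\|\cdot\|_*$ on each $H_R$, uniformly in $L$.

A *local observable* $F$ is a bounded Lipschitz function of the field at finitely many points. Its average $\bar F$ over translations is macroscopic. So is

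$$
\mathcal V[\phi]=\frac1V\Big(\langle\phi,C^{-1}\phi\rangle+\int\phi\,U'(\phi)-M\Big).
$$

The identity $\mathbb E_\nu\mathcal V=0$ is a Schwinger–Dyson equation relating two- and four-point functions.

The network is *faithful* if, for every macroscopic $O$ with $\nu(O>0)$ exponentially small, $P_N(O>\epsilon)\to0$ for all $\epsilon>0$.

### 1.2 Related Work

**Perturbation theory.** The closest work is by Sen and Vaidya [3], who computed $1/N$ corrections for this construction with continuous frequencies. Their leading error in the position-space two-point function is proportional to $\lambda V/N$. They also found that the free four-point function is enhanced at exceptional momenta, where accuracy requires $N\gg V^2$. The scale $V^2$ is therefore already in [3], as a limitation at special kinematics. We show that it can mark a phase transition that changes local observables at order one. Zhang [4] studies how finite-width errors depend on the frequency distribution.

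**Constructions and obstructions.** Frank [5] constructs $\phi^4_2$ from cosine neurons, with the hidden weights frozen and the volume fixed. Jejjala and Robinson [6] sample lattice $\phi^4$ theory with fixed features, and bound what independent neurons can reproduce. Obstructions at fixed finite width appear in [7, 8]. In our setting the hidden weights are reweighted and both $N$ and $V$ diverge.

**Condensation.** The mechanism resembles condensation in sums of heavy-tailed variables [9]. A first-order condensation of hidden units in Bayesian learning is described in [10].

### 1.3 Summary of Results and Paper Organization

The results assume the setting of Section 1.1, including $N/V\to\infty$.

- **The action at finite width.** Section 2 shows that the network behaves like the theory with action $S-\mathcal D$, for an explicit $\mathcal D\ge0$.
- **A sharp threshold.** Section 3 finds $\tau_c\in[0,\infty]$ such that the network is faithful when $N/(MV)$ stays above $\tau_c$ by a fixed margin, and is not when it stays below. For massive targets $\tau_c<\infty$. For $\mu\ge0$, every $N\gg V$ suffices.
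- **The lattice solution.** Section 4 expresses $\tau_c$ through $\Gamma$ and shows that $\tau_c>0$ exactly when $m^2\chi>1$. If $N/V^2\to\tau\in(0,\tau_c)$, every limit is a mixture of $\phi^4$ theories in nonzero external fields.
- **Wick ordering.** Section 5 shows that the Wick-ordered deformation has $\tau_c>0$, for all $\lambda>0$ on the lattice and for small $\lambda>0$ with a momentum cutoff.

## 2 The Action at Finite Width

We first replace the network by an explicit field theory, in two steps:

- **One mode.** Section 2.1 computes the cost of a large fluctuation in a single Fourier mode.
- **All modes.** Section 2.2 shows that these costs describe the network up to factors $e^{o(V)}$.

### 2.1 A Single Fourier Mode

In the variable $\xi=C^{-1/2}\phi$ the network is

$$
\xi=\rho^{-1/2}\sum_i a_iu_i,\qquad u_i=\sqrt{2/V}\cos(b_i\cdot x+c_i).
$$

A *mode* is a pair $\{k,-k\}$, which we label by $k$. It spans a subspace of dimension $\delta_k=2$, except for at most $2^d$ modes with $k=-k$, where $\delta_k=1$.

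Before deformation, and given the $u_i$, the field $\xi$ is Gaussian with covariance $T=\rho^{-1}\sum_i u_iu_i^{\mathsf T}$. This matrix is block diagonal, with one block $T_k$ per mode. A neuron lands in mode $k$ with probability $\delta_k/M$. For $J$ in that mode, $\langle J,u_i\rangle^2$ is then distributed as $(2/\delta_k)|J|^2\cos^2c$.

Suppose the number of neurons is Poisson with mean $N$, with $\rho$ unchanged. Then the $T_k$ are independent, $\mathbb ET_k=1$, $\mathbb E\|T_k-1\|^2\le2/\rho$, and

$$
\mathbb E\,e^{\langle J,T_kJ\rangle/2}=e^{W_k(J)},\qquad W_k(J)=\delta_k\rho\,\Phi\Big(\frac{|J|^2}{\delta_k\rho}\Big),\qquad \Phi(s)=\int_{-\pi}^{\pi}\frac{dc}{2\pi}\,e^{s\cos^2c}-1 .
$$

The Legendre transform of $W_k$ is $I_k(y)=\frac12|y|^2-g_{\delta_k\rho}(|y|^2)$, where

$$
g_\tau(s)=\frac s2-\sup_j\big[j\sqrt s-\tau\Phi(j^2/\tau)\big]=\tau g_1(s/\tau).
$$

The supremum is attained at $j=\sqrt s/t$, where $t=2\Phi'(j^2/\tau)$ increases from $1$ to $\infty$ with $s/\tau$. Hence $g_\tau'=\frac12(1-1/t)$.

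It follows that $g_\tau$ is increasing and strictly convex, with slope below $\frac12$ and $g_\tau(0)=0$. In particular it is superadditive, and strictly decreasing in $\tau$ for $s>0$. Expanding $\Phi$, and taking $j=\sqrt s$ as a trial value, gives

$$
g_\tau(s)=\frac{3s^2}{16\tau}+O(s^3/\tau^2),\qquad g_\tau(s)\le\frac12\min\Big(s,\frac{s^2}{\tau}\Big). \tag{2.1}
$$

As $\tau\to0$, $g_\tau$ converges locally uniformly to $g_0(s):=s/2$.

### 2.2 The Induced Interaction

Define

$$
\mathcal D[\phi]=\sum_{\text{modes }k}g_{\delta_k\rho}(|\xi_k|^2),\qquad \tilde Z=\mathbb E_\nu e^{\mathcal D},\qquad d\tilde P=\tilde Z^{-1}e^{\mathcal D}d\nu .
$$

The first term in (2.1) is a $1/N$ quartic vertex of the kind produced by the Edgeworth expansion of [1]. A uniform field has $|\xi_0|^2\asymp V$, so when $\rho\lesssim V$ all orders of $g$ are needed.

**Theorem 1.** *Let $N/V\to\infty$.*

*(a) $\log Z_N=\log Z+\log\tilde Z+o(V)$.*

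*(b) If $O$ is macroscopic and $\tilde P(O>0)$ is exponentially small, then $P_N(O>\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* **Tails.** We have $\mathcal U\ge(\frac\lambda{48}\|\phi\|_*^4-K)V$ and $0\le\mathcal D\le\frac12\|\xi\|^2\le KV\|\phi\|_*^2$. Jensen's inequality gives $Z,Z_N\ge e^{-KV}$. Hence each of $P_N$, $\tilde P$ and $\nu_h$ (for bounded $h$) satisfies

$$
\Pr(\|\phi\|_*>R)\le e^{-(\lambda R^4/50-K)V}. \tag{2.2}
$$

Fix $R$ large. On $H_R$ we have $\|\xi\|^2\le KV$.

**Lower bound.** Fix $\epsilon<\frac14$ and a value $y$ of $\xi$ with $\|y\|^2\le KV$. In each mode let $J$ be the maximizer defining $I_k(y_k)$, shortened if necessary so that $t:=2\Phi'(|J|^2/\delta_k\rho)\le1/\epsilon$. Then $|J|\le|y_k|$. Set

$$
T_k^*=\delta_k\,\mathbb E\big[uu^{\mathsf T}e^{\langle J,u\rangle^2/2\rho}\big]\ge1,\qquad \ell_k=\tfrac12t|J|^2-W_k(J)\ge0,
$$

where $u$ is a neuron in mode $k$. Since $T_k^*J=\nabla W_k(J)=tJ$, we have $T_k^*y_k=ty_k$. Moreover

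$$
\ell_k+\frac{|y_k|^2}{2t}\le I_k(y_k)+\frac\epsilon2|y_k|^2. \tag{2.3}
$$

Indeed, if $J$ was not shortened, the left side equals $I_k(y_k)$. If it was, then $\ell_k\le\langle J,y_k\rangle-W_k(J)\le I_k(y_k)$ and $t=1/\epsilon$.

Take a Poisson number of neurons with mean $(1-\epsilon)N$. Tilt the intensity in mode $k$ by $e^{\langle J,u\rangle^2/2\rho}$. The likelihood ratio is $\exp[\frac12\langle J,T_kJ\rangle-(1-\epsilon)W_k(J)]$. Under the tilt, $T_k$ has mean $(1-\epsilon)T_k^*$ and variance $O_\epsilon(1/\rho)$. By Chebyshev's inequality, the untilted probability that $\|T_k-(1-\epsilon)T_k^*\|\le\epsilon$ is at least

$$
\big(1-O_\epsilon(1/\rho)\big)\exp\big(-\ell_k-\tfrac\epsilon2|y_k|^2\big).
$$

So the event $\mathcal E=\{T_k\ge(1-2\epsilon)T_k^*\text{ for all }k\}$ has probability at least

$$
p=\exp\Big(-\sum_k\ell_k-\tfrac\epsilon2\|y\|^2-o(V)\Big)\ge e^{-KV}.
$$

Adding neurons preserves $\mathcal E$, and the Poisson number exceeds $N$ with probability at most $e^{-\kappa\epsilon^2N}\ll p$. Thus $\mathcal E$ has probability at least $p/2$ with exactly $N$ neurons.

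With $N$ neurons, the two-dimensional blocks of $T$ have total trace at most $M$, and each one-dimensional block is at most $2M$. The arithmetic–geometric mean inequality gives $\det T\le(2eM)^{2^d}$. Integrate the conditional Gaussian density over $\mathcal E$ and use (2.3). The undeformed density of $\xi$ at $y$ is then at least

$$
(2\pi)^{-M/2}\exp\Big(-\sum_kI_k(y_k)-3\epsilon\|y\|^2-o(V)\Big).
$$

Since $\epsilon$ is arbitrary,

$$
Z_N\ge e^{-o(V)}Z\tilde Z\,\tilde P(H_R). \tag{2.4}
$$

**Upper bound.** Now take a Poisson number $N'$ of neurons with mean $N$. Add to $\xi$ an independent Gaussian of covariance $\epsilon=\rho^{-1/2}$, and call the resulting field $\phi'$. Let $J$ be the maximizer defining $I_k(y_k)$. We use

$$
-\tfrac12\langle y_k,(T_k+\epsilon)^{-1}y_k\rangle\le\tfrac12\langle J,(T_k+\epsilon)J\rangle-\langle J,y_k\rangle .
$$

Adding a neuron increases $\langle J,T_kJ\rangle$ and decreases $\det(T_k+\epsilon)^{-1/2}$. By the Harris inequality for Poisson processes [11], the density of $\xi'_k$ at $y_k$ is at most

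$$
(2\pi)^{-\delta_k/2}\;\mathbb E\big[\det(T_k+\epsilon)^{-1/2}\big]\;e^{-I_k(y_k)+\epsilon|y_k|^2/2}.
$$

Splitting according to whether $\|T_k-1\|\le\rho^{-1/8}$ bounds the expectation by $(1-\rho^{-1/8})^{-1}+2\rho^{-1/4}=1+o(1)$. So on $H_{R+1}$ the law of $\phi'$ is at most $e^{o(V)}e^{\mathcal D}\gamma$.

Couple $\phi'$ to the width-$N$ field $\phi$ by drawing both from one sequence of neurons. If $N\le N'\le N+\sqrt N$, the difference $\phi'-\phi$ is conditionally Gaussian with pointwise variance at most $K(N^{-1/2}+\epsilon)$. Hence there is an event, independent of $\phi$ and of probability at least $\kappa$, on which $\|\phi'-\phi\|_*=o(1)$.

For $X\subset H_R$ let $X^+$ be its neighborhood of this radius. Since $\mathcal U/V$ is macroscopic,

$$
Z_NP_N(X)\le e^{o(V)}Z\tilde Z\,\tilde P(X^+). \tag{2.5}
$$

Part (a) follows from (2.2), (2.4) and (2.5) with $X=H_R$. For part (b), take $X=\{O>\epsilon\}\cap H_R$, so that $X^+\subset\{O>0\}$ for large $L$. ∎

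## 3 The Threshold Width

We now ask when $\mathcal D$ matters:

- **Sharpness.** Section 3.1 shows that the answer changes at a single value of $N/(MV)$.
- **Location.** Section 3.2 bounds that value and treats the purely quartic example.

### 3.1 A Sharp Transition

Let $\mathcal D^\tau$ be $\mathcal D$ with $\rho$ replaced by $\tau V$. Define

$$
\Delta(\tau)=\limsup_{L\to\infty}V^{-1}\log\mathbb E_\nu e^{\mathcal D^\tau},\qquad \tau_c=\inf\{\tau>0:\Delta(\tau)=0\}\in[0,\infty].
$$

The function $\Delta$ is nonnegative and nonincreasing.

**Theorem 2.** *Let $N/V\to\infty$.*

*(a) If $\liminf N/(MV)>\tau_c$, the network is faithful and $\log Z_N=\log Z+o(V)$. If the target is also massive, then $\mathbb E_{P_N}F-\mathbb E_\nu F\to0$ for every local observable $F$.*

*(b) If $\limsup N/(MV)<\tau_c$, the network is not faithful. Along a subsequence of volumes, $P_N(\mathcal V>\kappa)\to1$ and $\liminf\mathbb E_{P_N}\mathcal V\ge\kappa$ for some $\kappa>0$. Any subsequence with $\liminf V^{-1}\log\tilde Z>0$ has this property.*

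*Proof.* (a) Choose $\tau_c<\tau'<\tau''<\liminf\rho/V$. By (2.1) and strict monotonicity in $\tau$, the ratio $g_{\delta\tau'}/g_{\delta\tau''}$ exceeds $1+\kappa$ on $(0,K]$ for $\delta=1,2$. So $\mathcal D^{\tau'}\ge(1+\kappa)\mathcal D$ on $H_R$, and

$$
\mathbb E_\nu\big[e^{\mathcal D};\,H_R,\ \mathcal D>\epsilon V\big]\le e^{-\kappa\epsilon V}\,\mathbb E_\nu e^{\mathcal D^{\tau'}}=e^{-\kappa\epsilon V+o(V)}.
$$

Since $\tilde Z\ge1$,

$$
\tilde P(\mathcal D>\epsilon V)\ \text{ is exponentially small for every }\epsilon>0. \tag{3.1}
$$

The rest of (a) uses only (3.1). It gives $\log\tilde Z=o(V)$, and

$$
\tilde P(O>0)\le e^{\epsilon V}\nu(O>0)+\tilde P(\mathcal D>\epsilon V).
$$

Theorem 1 now yields faithfulness and the statement about $Z_N$.

For a massive target, $\nu(|\bar F-\mathbb E_\nu F|>\epsilon)$ is exponentially small. On the lattice this is shown in Appendix A. With a momentum cutoff it is Gaussian concentration for the uniformly log-concave measure $\nu$ [12], since $\bar F$ is $O(V^{-1/2})$-Lipschitz on $H$. Faithfulness and translation invariance of $P_N$ finish the proof of (a).

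(b) For some $\tau'<\tau_c$ we have $\mathcal D\ge\mathcal D^{\tau'}$ at large $L$. So $\tilde Z\ge e^{\Delta_0V}$ along a subsequence, with $\Delta_0>0$. Work along any such subsequence.

Consider the rescaling $\phi\mapsto e^s\phi$. On $H_R$ it multiplies $e^{-S}d\phi$ by $\exp[-sV\mathcal V+O(s^2V)]$. Taking $s<0$ small shows that $\nu(\mathcal V>\epsilon)$ is exponentially small for every $\epsilon>0$.

Under $\tilde P$, the event $\mathcal D\le\frac34\Delta_0V$ has probability at most $e^{-\Delta_0V/4}$. Let

$$
X=H_R\cap\{\mathcal D>\tfrac34\Delta_0V,\ \mathcal V\le\Delta_0\}.
$$

For $s>0$, convexity of $g$ gives $\mathcal D[e^s\phi]\ge(1+2s)\mathcal D[\phi]$. Therefore

$$
1\ge\tilde P(e^sX)\ge\exp\big[V(\tfrac12s\Delta_0-Ks^2)\big]\,\tilde P(X).
$$

For small $s$ this shows that $\tilde P(\mathcal V\le\Delta_0)$ is exponentially small. Theorem 1(b) gives $P_N(\mathcal V>\Delta_0/2)\to1$. The bound on the mean follows because $\mathcal V\ge-K$. ∎

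### 3.2 Locating the Threshold

Only a sparse set of modes can contribute to $\mathcal D$, which reduces the problem to a maximization. Let $\Gamma_-$ be either of the following:

- the effective potential $\Gamma$, on the lattice;
- the classical potential $\Gamma_{\rm cl}(A)=\frac12(m^2+\mu)A^2+\frac\lambda{4!}A^4$, for either regulator, if $m^2+\mu\ge0$.

**Lemma.** *The set $H_R$ is covered by $e^{o(V)}$ cells with the following properties. Each cell has a center $\psi\in H$ with $\|\psi\|^2\le KV$. On the cell, $\mathcal D[\phi]=\mathcal D[\psi]+o(V)$ and $\bar\phi=\bar\psi+o(1)$. With $A^2=\|\psi\|^2/V$ and $q=\|\nabla\psi\|^2/V$,*

$$
\nu(\text{cell})\le\exp\big(-V[\tfrac12q+\Gamma_-(A)-o(1)]\big). \tag{3.2}
$$

*Proof.* Put $\eta=\min(\rho,V)^{-1/2}$. Let $\mathcal S$ consist of the zero mode and the modes with $|\xi_k|^2>\eta\rho$. On $H_R$ there are at most $K\eta V$ of these, so there are $e^{o(V)}$ possible sets $\mathcal S$. By (2.1), the remaining modes contribute at most $\frac\eta2\|\xi\|^2=o(V)$ to $\mathcal D$.

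For each $\mathcal S$, cover the possible projections $\phi_{\mathcal S}$ by $(K/\eta)^{K\eta V}=e^{o(V)}$ balls of radius $\eta\sqrt V$. A cell is specified by $\mathcal S$ and a ball, with center $\psi$. It lies in the convex set $X=\{\|\phi_{\mathcal S}-\psi\|\le\eta\sqrt V\}$. Since $g'\le\frac12$, only (3.2) remains.

*The case $\Gamma_-=\Gamma$.* We may assume $A>0$. Choose $h$ with $hA-w(h)=\Gamma(A)$, and use the source $J=-\nabla^2\psi+(h/A)\psi$. It is supported on the modes in $\mathcal S$, so $\langle J,\phi\rangle\ge V(q+hA)-o(V)$ on $X$. Gaussian domination (A.1) and concavity of $s\mapsto w_L(\sqrt s)$ give

$$
\log\mathbb E_\nu e^{\langle J,\phi\rangle}\le\tfrac12qV+\sum_xw_L(h\psi_x/A)\le V\big[\tfrac12q+w_L(h)\big].
$$

Markov's inequality gives (3.2).

*The case $\Gamma_-=\Gamma_{\rm cl}$.* Expanding the quartic term shows that

$$
\tfrac12\big(S[\phi_1]+S[\phi_2]\big)\ge S\big[\tfrac{\phi_1+\phi_2}2\big]+S\big[\tfrac{\phi_1-\phi_2}2\big].
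$$

If $\phi_1\in X$ and $\phi_2\in-X$, then $(\phi_1-\phi_2)/2\in X$. The Prékopa–Leindler inequality [13], applied to $1_{\pm X}e^{-S}$, therefore gives $\nu(X)\le e^{-\inf_XS}$. Finally,

$$
S[\phi]\ge\tfrac12\|\nabla\phi_{\mathcal S}\|^2+V\Gamma_{\rm cl}\big(\|\phi_{\mathcal S}\|/\sqrt V\big). \qquad ∎
$$

We have $\|C^{-1/2}\psi\|^2=V(m^2A^2+q)$. Superadditivity and $g'\le\frac12$ give

$$
\mathcal D[\psi]/V\le g_{\rho/V}(m^2A^2+q)\le g_{\rho/V}(m^2A^2)+\tfrac12q .
$$

Hence

$$
V^{-1}\log\mathbb E_\nu[e^{\mathcal D};\text{cell}]\le g_{\rho/V}(m^2A^2)-\Gamma_-(A)+o(1). \tag{3.3}
$$

**Theorem 3.**

*(a) If the target is massive, then $\tau_c<\infty$. If $m^2+\mu\ge0$, then $\tau_c\le12m^4/\lambda$.*

*(b) Suppose that $\mu\ge0$, or that the regulator is the lattice and $m^2\chi<1$. Then the conclusions of Theorem 2(a) hold whenever $N/V\to\infty$.*

*Proof.* (a) By (2.1), $g_\tau(m^2A^2)\le m^4A^4/2\tau$. If $m^2+\mu\ge0$, then $\Gamma_{\rm cl}\ge\lambda A^4/24$. On the lattice with $\chi<\infty$, Appendix A gives $\Gamma\ge A^2/2\chi$ and $\Gamma\ge\kappa A^4-K$, so $\Gamma\ge\kappa'A^4$. In both cases, summing (3.3) over cells gives $\Delta(\tau)=0$ for large $\tau$, with the stated bound in the first case.

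(b) In both cases $\Gamma_-(A)>\frac12m^2A^2$ for all $A>0$. Since $q\le KA^2$, a cell on which $\mathcal D>\epsilon V$ has $A$ bounded away from zero. So (3.3) implies (3.1). ∎

**Example: the purely quartic deformation.** The deformation written in [1] has $\mu=0$, so every $N\gg V$ reproduces it. The power of $V$ cannot be lowered. Integration by parts in the $a_i$ gives

$$
\mathbb E\Big[\sum_ia_i^2+\frac\lambda6\int\phi^4\Big]=N .
$$

Thus $\mathbb E\phi(x)^4\le6N/\lambda V$, and the field collapses to zero if $N\ll V$.

## 4 The Lattice Solution

On the lattice $M=V$, and the bound (3.3) is attained by a uniform field. The network therefore has the effective potential

$$
\Gamma(A)-g_\tau(m^2A^2).
$$

Let $\mathcal A\subset\mathbb R$ be its set of minimizers, and put $h(A)=\frac{d}{dA}g_\tau(m^2A^2)$. Write $\nu_h^\infty$ for the infinite-volume limit of $\nu_h$.

**Theorem 4.** *On the lattice, let $N/V\to\infty$ and $N/V^2\to\tau\in[0,\infty)$.*

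*(a) The free energy satisfies*

$$
V^{-1}\log(Z_N/Z)\ \longrightarrow\ \max_A\big[g_\tau(m^2A^2)-\Gamma(A)\big]. \tag{4.1}
$$

*For $\tau>0$ the right side is $\Delta(\tau)$. If $\tau<\tau_c$, Theorem 2(b) holds along the whole sequence.*

*(b) $\tau_c>0$ if and only if $m^2\chi>1$.*

*(c) Let $0<\tau<\tau_c$. Every local limit point of $P_N$ has the form*

$$
\int\nu^\infty_{h(A)}\,\pi(dA),
$$

*with $\pi$ a symmetric probability measure on $\mathcal A$. For $A\in\mathcal A$, both $A$ and $h(A)$ are nonzero. The limit has zero mean, and its two-point function is at least $\min_{\mathcal A}A^2>0$ at every separation. It therefore violates cluster decomposition.*

*(d) In (c), if $\chi<\infty$, then $\min_{\mathcal A}A^2\ge\tau/(m^4\chi)$. Since $\bar\phi\to0$ in probability for $\tau>\tau_c$, the transition is first order.*

*Proof.* (a) The upper bound follows from (3.3) and Theorem 1(a). For the lower bound, fix $A$ and let $h=h(A)$. Keep only the zero mode in $\mathcal D$, and use convexity of $A\mapsto g_\tau(m^2A^2)$. On $H_R$,

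$$
\mathcal D/V\ge g_\tau(m^2A^2)+h(\bar\phi-A)-o(1).
$$

Hence

$$
\tilde Z\ge\nu_h(H_R)\exp\big(V[g_\tau(m^2A^2)-hA+w(h)-o(1)]\big).
$$

Now use (2.2) and $w(h)-hA\ge-\Gamma(A)$. The same argument applies to $\mathcal D^\tau$, which identifies the limit with $\Delta(\tau)$.

(b) As $\tau\downarrow0$, $\Delta(\tau)$ increases to

$$
\sup_A\big[\tfrac12m^2A^2-\Gamma(A)\big]=\sup_h\big[w(h)-h^2/2m^2\big].
$$

We have $w(h)\le\chi h^2/2$, and $w(h)/h^2\to\chi/2$ as $h\to0$. So the supremum is positive exactly when $m^2\chi>1$.

(c) Since $\Delta(\tau)>0$, the compact set $\mathcal A$ excludes $0$, and $h(A)\ne0$ on it. For $A\in\mathcal A$, minimality and convexity give

$$
\Gamma(A')-\Gamma(A)\ge g_\tau(m^2A'^2)-g_\tau(m^2A^2)\ge h(A)(A'-A).
$$

Thus $w'(h(A))=A$ and $w(h(A))-h(A)A=-\Gamma(A)$.

We next show that only the zero mode condenses. For a cell with center $\psi$, split $\|C^{-1/2}\psi\|^2/V=s_0+s_1+s_2$. The three terms come from the zero mode, the other one-dimensional modes, and the two-dimensional modes. Then $s_0=m^2\bar\psi^2$. Also $s_1\le Kq$, because $-\nabla^2\ge4$ on the modes counted in $s_1$.

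By the Lemma, the left side of (3.3) is at most $o(1)$ plus

$$
g_\tau(s_0+s_1)+g_{2\tau}(s_2)-\tfrac12q-\Gamma(A),\qquad s_0+s_1+s_2=m^2A^2+q .
$$

This expression is at most $\Delta(\tau)$. Equality requires $s_2=0$, because $g_{2\tau}<g_\tau$. It requires $q=0$, because $g_\tau'<\frac12$. Then $s_1=0$ and $\bar\psi\in\mathcal A$.

By compactness, for every $\eta>0$ the cells with $s_1+s_2\ge\eta$ or $\operatorname{dist}(\bar\psi,\mathcal A)\ge\eta$ have exponentially small total $\tilde P$-probability. On each remaining cell, $\bar\psi$ is within $2\eta$ of a point $A$ in a fixed finite $\eta$-net of $\mathcal A$, and

$$
d\tilde P\le e^{K\eta V}\,d\nu_{h(A)} .
$$

Let $F$ be a local observable. By Appendix A, $\nu_{h(A)}(|\bar F-\nu^\infty_{h(A)}(F)|>\epsilon)\le e^{-\kappa V}$, with $\kappa$ independent of $A\in\mathcal A$. Choose $\eta$ with $K\eta<\kappa$, and apply Theorem 1(b) to the distance from $(\bar\phi,\bar F)$ to the set

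$$
\{(A,\nu^\infty_{h(A)}(F)):A\in\mathcal A\}.
$$

This distance tends to zero in $P_N$-probability. The map $A\mapsto\nu^\infty_{h(A)}(F)$ is continuous, again by Appendix A. Translation invariance now gives the mixture, with $\pi$ a limit law of $\bar\phi$. The FKG inequality gives $\nu^\infty_{h(A)}(\phi_x\phi_y)\ge A^2$.

(d) On $\mathcal A$ we have $m^4A^4/2\tau\ge g_\tau(m^2A^2)>\Gamma(A)\ge A^2/2\chi$. For $\tau>\tau_c$, the network is faithful and $\bar\phi$ concentrates exponentially at $0$ under $\nu$. ∎

**Example: choosing the mass of the Gaussian process.** The target depends on $m$ and $\mu$ only through $m^2+\mu$. At infinite width it does not matter how this sum is divided between the architecture and the deformation. At finite width it does. For one fixed massive lattice target, the choice $m^2<1/\chi$ is faithful for every $N\gg V$. The choice $m^2>1/\chi$ fails whenever $V\ll N\ll V^2$.

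## 5 Wick Ordering

Wick ordering is the renormalization required in two dimensions. It corresponds to

$$
U(\phi)=\frac\lambda{4!}(\phi^4-6\sigma^2\phi^2),\qquad \sigma^2=\lim_{L\to\infty}V^{-1}\sum_kC_k ,
$$

where the sum runs over all allowed momenta. At small $\lambda$ the action $S$ is uniformly convex, so the target has no symmetry breaking of its own.

**Theorem 5.** *For the Wick-ordered deformation, in any dimension:*

*(a) On the lattice, $m^2\chi>1$, and hence $\tau_c>0$, for every $\lambda>0$.*

*(b) With a momentum cutoff, $0<\tau_c<\infty$ for all sufficiently small $\lambda>0$. If $N/V\to\infty$ and $\limsup N/(MV)$ is small enough, Theorem 2(b) holds along the whole sequence.*

*Proof.* (a) Suppose $m^2\chi\le1$. Work in $\nu_h$ with $0<h\le1$ fixed. Let $\varphi=\phi-\mathbb E\phi$, and let $G$ be its covariance.

By the GHS inequality, $w_L''(h)\le w_L'(h)/h\le m^{-2}+o(1)$. The infrared bound (A.2) then gives $G^{-1}\ge C^{-1}-o(1)$. Hence $\mathbb E\varphi_0^2\le\sigma^2+o(1)$, and

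$$
\mathbb EU''(\phi_0)=\frac\lambda2\big(\mathbb E\phi_0^2-\sigma^2\big)\le\frac{\lambda h^2}{2m^4}+o(1).
$$

Let $Y=\partial S/\partial\phi_0-h$. Integration by parts gives $\mathbb EY\varphi_x=\delta_{0x}$ and $\mathbb EY^2=(C^{-1})_{00}+\mathbb EU''(\phi_0)$. Therefore

$$
\mathbb E\big(Y-(G^{-1}\varphi)_0\big)^2=(C^{-1}-G^{-1})_{00}+\mathbb EU''(\phi_0)\le\frac{\lambda h^2}{2m^4}+o(1). \tag{5.1}
$$

Condition on all sites other than $0$. The quantity being squared is then $\frac\lambda6\phi_0^3$ plus an affine function of $\phi_0$. The conditional law of $\phi_0$ has a positive density, which depends only on $\beta=h+\sum_{y\sim0}\phi_y$.

The conditional mean-square distance from $\phi_0^3$ to the affine functions is positive and continuous in $\beta$. By the second-moment bound, $|\beta|\le K$ with probability at least $\frac12$, uniformly in $h\le1$. So the left side of (5.1) is at least a constant $\kappa>0$ independent of $h$. Letting $L\to\infty$ and then $h\to0$ gives a contradiction.

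(b) Finiteness is Theorem 3(a). Appendix B provides an $h$ with $\liminf_L[w_L(h)-h^2/2m^2]>0$. On $H_R$,

$$
\mathcal D^\tau/V\ge g_\tau(m^2\bar\phi^2)\ge\tfrac12m^2\bar\phi^2-\epsilon(\tau)\ge h\bar\phi-\frac{h^2}{2m^2}-\epsilon(\tau),
$$

where $\epsilon(\tau)\to0$ as $\tau\to0$. By (2.2), $\liminf V^{-1}\log\mathbb E_\nu e^{\mathcal D^\tau}>0$ for small $\tau$. Theorem 2(b) now applies. ∎

## 6 Conclusions

Reweighting the parameter density of a cosine network adds the desired interaction, but it also lets the neurons redistribute themselves among momenta. With $N\gg V$ neurons in a periodic box, the extensive effect of this freedom is the attraction $\mathcal D$. It is harmless for a purely quartic deformation. For a weakly coupled Wick-ordered deformation it invalidates the construction until $N$ is of order $V^2$. On the lattice, a massive target can always be reached with $N\gg V$ by choosing $m^2<1/\chi$.

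Several cases are not covered:

- We have not treated continuous frequencies in a non-periodic box, or a cutoff that grows with $L$.
- We have not treated widths proportional to $V$, or the critical value $\tau=\tau_c$.
- Below threshold we identify the limiting theory only on the lattice with $N\asymp V^2$. In the other subcritical cases we prove that the network fails, but do not determine its limit.

## Appendix A: Facts About the Lattice Theory

**Thermodynamic limit** [14]. The functions $w_L$ converge locally uniformly to $w$. If $w$ is differentiable at $h$, then $\nu_h$ converges locally to a state $\nu_h^\infty$ with one-point function $w'(h)$.

**Growth.** We have $\kappa|h|^{4/3}-K\le w(h)\le K|h|^{4/3}+K$. The upper bound follows from $h\phi\le\frac\lambda{48}\phi^4+K|h|^{4/3}$. The lower bound follows by shifting $\phi$ by a constant and applying Jensen's inequality. Hence $\Gamma$ is finite, $\Gamma(A)\ge\kappa A^4-K$, and the maximizing $h$ is bounded when $A$ is.

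**GHS inequality** [15]. The function $w_L'$ is concave on $[0,\infty)$, with $w_L'(0)=0$. Hence $w_L(\sqrt s)$ is concave and $w_L''(h)\le w_L'(h)/h$. In the limit, $w$ is $C^1$ away from $0$, $w(h)\le\chi h^2/2$, and $\Gamma(A)\ge A^2/2\chi$.

**Gaussian domination** [16, 17]. For even $L$ and positive single-site weights $\omega_x$, the chessboard estimate states

$$
\int e^{-\|\nabla\phi\|^2/2}\prod_x\omega_x(\phi_x)\,d\phi\le\prod_x\Big(\int e^{-\|\nabla\phi\|^2/2}\prod_y\omega_x(\phi_y)\,d\phi\Big)^{1/V}.
$$

Take $\omega_x(z)=\exp[-U(z+f_x)-\frac12m^2(z+f_x)^2+h_x(z+f_x)]$. Shift $\phi$ by $f$ on the left, and by the constant $f_x$ in each factor on the right. This gives

$$
\log\mathbb E_\nu e^{\langle-\nabla^2f+h,\phi\rangle}\le\tfrac12\|\nabla f\|^2+\sum_xw_L(h_x). \tag{A.1}
$$

Equality holds when $f=0$ and $h_x=h$ is constant. Perturb to $f=se$ and $h_x=h+se_x/w_L''(h)$, where $e$ is an eigenfunction of $\nabla^2$. The first-order terms agree. At second order, the covariance $G$ of $\nu_h$ obeys

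$$
G^{-1}\ge-\nabla^2+1/w_L''(h). \tag{A.2}
$$

**Concentration.** The following use of the FKG inequality is in the spirit of [18]. For a local observable $F$, choose $\ell$ so that $Y_\pm=V(\ell\bar\phi\pm\bar F)$ are both increasing functions of the field. In $\nu_h$, the Jensen and FKG inequalities give, for real $s$,

$$
\mathbb Ee^{s(Y_\pm-\mathbb EY_\pm)}\le\mathbb Ee^{s(Y_+-\mathbb EY_+)}\,\mathbb Ee^{s(Y_--\mathbb EY_-)}\le e^{V[w_L(h+2s\ell)-w_L(h)-2s\ell w_L'(h)]}.
$$

If $w$ is differentiable at $h$, the limit of the bracket is $o(s)$. So $\bar F$ and $\bar\phi$ concentrate exponentially about their means. This applies at $h=0$ when $\chi<\infty$, and the rate is uniform on compact sets of $h\neq0$.

The means of $Y_\pm$ increase with $h$. Hence $|\nu^\infty_h(F)-\nu^\infty_{h'}(F)|\le\ell|w'(h)-w'(h')|$.

## Appendix B: Wick Ordering with a Momentum Cutoff

Let $C(x)$ be the kernel of $C$, and set $B=\lim_L\int C(x)^3dx$. In momentum space $B$ is an integral of three positive propagators, so $0<B<\infty$. We show that, for small $\lambda$ and $A^2=\lambda B$,

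$$
w_L(m^2A)-\tfrac12m^2A^2=\frac{\lambda^3B^2}{24}+O(\lambda^{7/2})+o(1). \tag{B.1}
$$

Here $O(\cdot)$ is uniform in $L$, and $o(1)$ refers to $L\to\infty$.

Take $\lambda$ so small that $m^2+\mu\ge m^2/2$, and let $0\le h\le m^2\sqrt{\lambda B}$. Then $\nu_h$ is uniformly log-concave and satisfies a Poincaré inequality with constant $2/m^2$ [13]. Consequently $a=w_L'(h)=O(\sqrt\lambda)$, and every moment of $\varphi=\phi(0)-a$ is bounded uniformly in $L$.

Let $\partial$ denote differentiation along the field $C(\cdot)$, and set

$$
Q=\int C(x)\big(U'(\phi(x))-\mathbb EU'\big)\,dx .
$$

Integration by parts gives $\mathbb E[\varphi Y]=\mathbb E[\partial Y]-\mathbb E[QY]$ for polynomials $Y$. Iterating,

$$
\mathbb E\varphi^2=C(0)-\mathbb E\,\partial Q+\mathbb EQ^2,\qquad
\mathbb E\varphi^3=-\mathbb E\,\partial^2Q+\mathbb E[Q\,\partial Q]+\mathbb E[\varphi Q^2].
$$

Here $\partial Q=\int C(x)^2U''(\phi(x))\,dx$ and $\partial^2Q=\lambda\int C(x)^3\phi(x)\,dx$.

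The integral $\int C(x)^2dx$ is bounded, so $\partial Q=O(\lambda)$ in $L^2(\nu_h)$. The squared gradient of $Q$ is at most $\int C(x)^2U''(\phi(x))^2dx$. The Poincaré inequality, applied to $Q$ and then to $Q^2$, gives $Q=O(\lambda)$ in $L^4(\nu_h)$. Also

$$
\mathbb E\,\partial Q=\frac\lambda2\Big(\int C(x)^2dx\Big)\big(\mathbb E\varphi^2+a^2-\sigma^2\big).
$$

Therefore, up to $o(1)$,

$$
\mathbb E\varphi^2-\sigma^2=O(\lambda^2),\qquad \mathbb E\varphi^3=-\lambda Ba+O(\lambda^2).
$$

The equation of motion of the zero mode is $h=m^2a+\mathbb EU'$. It becomes

$$
m^2a-h=\frac\lambda6\big(\lambda Ba-a^3\big)+O(\lambda^3)+o(1).
$$

Put $h=m^2A$, so that $a=A+O(\lambda^{5/2})+o(1)$. The left side is the derivative in $A$ of $w_L(m^2A)-\frac12m^2A^2$. Integrating gives

$$
w_L(m^2A)-\tfrac12m^2A^2=\frac{\lambda^2B}{12}A^2-\frac\lambda{24}A^4+O(\lambda^3A)+o(1).
$$

At $A^2=\lambda B$ this is (B.1).
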